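# A Short Analysis of Optimal Decoding for Graph-Based Gradient Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glasgow and Wootters built gradient codes from vertex-transitive expanders. Their main theorem bounds the mean, variance and covariance of the optimally decoded weights under random stragglers. We give a shorter proof of this theorem, with the same hypotheses and constants. The mean and variance are bounded by differentiating in the straggler rate, with no reference to a giant component. The covariance is bounded using an exact identity for component boundaries and the Efron–Stein inequality. Only the gap between the two largest eigenvalues is used, so the proof also covers bipartite graphs.

## I. Introduction

Suppose a server needs the sum of $n$ gradients, one for each block of data, and shares the work among $m$ machines. A gradient code [2] is a matrix $A\in\mathbb R^{n\times m}$ whose $j$th column specifies the combination of gradients that machine $j$ reports. Some machines, the *stragglers*, never answer. Under *optimal decoding* [3], the server gives block $i$ the weight $\alpha^*_i$, where $\alpha^*$ is the point closest to the all-ones vector $\mathbf 1$ in the span of the surviving columns.

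**Definition I.1 (Graph code [1]).** The code of a $d$-regular graph $G=(V,E)$ is its vertex–edge incidence matrix $A$. Thus blocks are vertices and machines are edges.

When machines straggle independently with probability $p$, the survivors form a random subgraph $G(p)$. Glasgow and Wootters [1, Theorem IV.1] bound the first two moments of $\alpha^*$ by first describing the components of $G(p)$ in detail. This takes a growth process, Chernoff bounds, an extinction estimate for random walks, moments of order $\log n$, edge sprinkling, and a sum over pairs of components.

**Question 1.** How much of this description does the theorem need?

### A. Contributions

We prove the whole theorem, restated as Theorem III.1. Of the tools just listed, we keep only sprinkling.

1. **The decoding error without a giant component.** For every connected regular graph with spectral expansion $\lambda$ and every $p$, we show that $\mathbb E|\alpha^*-\mathbf 1|_2^2\le 6+11np^\lambda$. This gives the first two of the theorem's three conclusions, with a better exponent.
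2. **The covariance from one identity.** A single identity controls both the small components and the largest one. The resulting bound has no factor of $\log^2 n$.
3. **One-sided expansion suffices.** The theorem in [1] is stated for the gap between the two largest eigenvalues. Its proof, however, passes through a non-bipartite giant component [1, Corollary IV.4], which cannot exist when $G$ is bipartite. Our proof covers the statement as written.

### B. Related Work

Gradient codes were introduced in [2], approximate codes from expanders in [4], and optimal decoding in [3]. DeMichele, Glasgow and Moreira [5] later obtained error $np^{d-o(d)}$ for a different, random code. We know of no other proof of the theorem of [1], from which we take the description of $\alpha^*$ in Section II and the use of sprinkling to create an odd cycle.

Several of our steps adapt known ideas. Tracking the number of components as the failure rate varies is a method from network reliability, due to Lomonosov and Polesskii [6] and developed by Karger [7]. Integrating the number of unrecoverable columns to obtain a rank is the area theorem for erasure codes [8]. Identity (8) is a percolation form of Ball's Wald identity for epidemics [9]. Lemma V.3 is a variant of the fact that non-bipartite Cayley expanders are far from bipartite [10, Appendix E], which was extended to vertex-transitive graphs in [11] and sharpened in [12], [13]. As in [10], we compare a near-bipartition with its translates.

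### C. Organization

Section II describes $\alpha^*$. Section III states the theorem and deduces it from two propositions, which are proved in Sections IV and V. Section VI lists open questions.

### D. Notation

Logarithms are natural, and $|\cdot|_2$ is the Euclidean or operator norm. The graph $G$ is connected, loopless and $d$-regular, with $n\ge2$ vertices. Its *spectral expansion* $\lambda$ is $d$ minus the second largest adjacency eigenvalue, so that

$$\sum_{ij\in E}(v_i-v_j)^2\ge\lambda\Big(|v|_2^2-\frac{\langle v,\mathbf 1\rangle^2}{n}\Big)\qquad(v\in\mathbb R^V).\tag{1}$$

In particular, the set $\partial S$ of edges leaving $S\subseteq V$ satisfies

$$|\partial S|\ge\lambda|S|(1-|S|/n).\tag{2}$$

Boundaries are always taken in $G$. We write $H+e$ and $H-e$ for a spanning subgraph $H$ with the edge $e$ made present or absent. For $H=G(p)$ and any real function $F$, we have

$$p\,\frac{\mathrm d}{\mathrm dp}\mathbb EF(H)=\mathbb E\sum_{e\in E}\big(F(H)-F(H+e)\big),\tag{3}$$

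$$\operatorname{Var}F(H)\le p(1-p)\,\mathbb E\sum_{e\in E}\big(F(H-e)-F(H+e)\big)^2.\tag{4}$$

The first is the Margulis–Russo formula, an instance of the product rule. The second is the Efron–Stein inequality [14].

## II. Characterization of $\alpha^*$

If $H$ is the surviving subgraph, the orthogonal complement of the surviving columns is

$$N(H)=\{v\in\mathbb R^V: v_i+v_j=0\text{ for all edges }ij\text{ of }H\}.$$

Let $P_H$ be the orthogonal projection onto $N(H)$. We work with the residual $x:=\mathbf 1-\alpha^*=P_H\mathbf 1$, and record two facts.

1. A vector in $N(H)$ vanishes on each non-bipartite component. On a bipartite component it is a multiple of the *sign vector*, which is $1$ on one side, $-1$ on the other, and $0$ off the component. So $P_H$ acts on each component separately, and $\dim N(H)$ is at most the number of components.
2. We have $\langle x,\mathbf 1\rangle=|x|_2^2\le n$. If $G$ is vertex-transitive and $H=G(p)$, it follows that for all $i$,

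$$\mathbb Ex_i=\mathbb Ex_i^2=\tfrac1n\mathbb E|x|_2^2.\tag{5}$$

## III. The Moments of $\alpha^*$ under Random Stragglers

**Theorem III.1** ([1, Theorem IV.1]). *Let $G$ be vertex-transitive, let $\epsilon>0$, and put*

$$t=\frac{\mathrm e^2p^{\lambda\left(1-\frac1{3+\epsilon}\right)}}{(1-p\mathrm e^{1/\lambda})^2},\qquad k=\frac{2(1+\epsilon)}{\epsilon^2}\Big(2\log n+2\log\frac{1+\epsilon}{\epsilon}-\log(1-p)\Big).$$

*Assume that*

- *(H1) $\lambda>1.5$;*
- *(H2) $(\frac\lambda2+1)(1-p\mathrm e^{1/\lambda})\ge1+\epsilon$;*
- *(H3) $(1-t)(\lambda-(2d-\lambda)t)\ge\epsilon$;*
- *(H4) $\frac{n}{\log^2n}\ge\frac{4(1+\epsilon)}{\epsilon^2}\big(2+2\log\frac{1+\epsilon}{\epsilon}-\log(1-p\mathrm e^{1/\lambda})\big)$.*

*Then, for independent stragglers of rate $p$,*

1. *$\mathbb E\alpha^*=r\mathbf 1$ with $r\ge1-\frac6n-t$;*
2. *$\mathbb E(\alpha_i^*-r)^2\le\frac6n+t$ for every $i$;*
3. *$|\operatorname{Cov}(\alpha^*)|_2\le2k^2(t+\frac6n)^2+24$.*

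We will not need (H3). If $p=0$ then $\alpha^*=\mathbf 1$, so we assume $0<p<1$ and set

$$c=\lambda\log(1/p),\qquad\delta=\frac c2-1,\qquad K=\frac{c}{\delta^2}=\frac{2(1+\delta)}{\delta^2},$$

using $K$ only when $c>2$. The theorem rests on the next two propositions.

**Proposition III.2.** *For every $G$ and $p$, we have $\mathbb E|x|_2^2\le6+11np^\lambda$.*

**Proposition III.3.** *Let $G$ be vertex-transitive. If $c\ge2.27+2\epsilon$ and $\epsilon n\ge\max(140,9\lambda)\log n$, then $|\operatorname{Cov}(x)|_2\le4+5K$.*

*Proof (Theorem III.1).* Only constants need to be compared. Hypothesis (H2) reads $p\mathrm e^{1/\lambda}\le\frac{1-2\epsilon/\lambda}{1+2/\lambda}$. Since $\lambda\log(1+2/\lambda)$ is increasing, (H1) gives

$$c\ge1+\lambda\log(1+2/\lambda)+2\epsilon\ge2.27+2\epsilon.$$

Hence

$$t\ge\frac{p^\lambda}{(1-p)^2}\exp\Big(2+\frac{2+2\epsilon}{3+\epsilon}\Big)\ge11p^\lambda,\qquad k\ge\frac{4(1+\epsilon)}{\epsilon^2}\log n.\tag{6}$$

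By (5) and Proposition III.2, $\operatorname{Var}x_i\le\mathbb Ex_i^2=\mathbb Ex_i\le\frac6n+t$, and $\mathbb Ex_i$ does not depend on $i$. This proves statements 1 and 2.

The norm of $\operatorname{Cov}(\alpha^*)=\operatorname{Cov}(x)$ is at most its trace, which is at most $6+11np^\lambda$. So for statement 3 we may assume

$$11np^\lambda>18+2k^2t^2\ge12kt.$$

In particular, $c<\log n$. We have $\frac{1+\epsilon}\epsilon\ge\mathrm e^{1/(1+\epsilon)}$ and $\frac{2+2\epsilon}{3+\epsilon}+\frac1{1+\epsilon}=\frac{2+2\epsilon}{3+\epsilon}+\frac{3+\epsilon}{2+2\epsilon}-\frac12\ge\frac32$. Thus (6) gives

$$\epsilon n(1-p)^2\ge\tfrac{48}{11}\mathrm e^{7/2}\log n\ge144\log n.$$

As $1-p\le\min(1,c/\lambda)$, we get $\epsilon n\ge144\log n$ and $\epsilon n\ge144(\lambda/c)^2\log n$. Also, (H4) gives $\epsilon n\ge\sqrt{8n}\log n\ge\log^3n\ge c^2\log n$. Multiplying the last two bounds yields $\epsilon n\ge12\lambda\log n$, so Proposition III.3 applies.

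If $c\ge4$, then $4+5K\le24$. If $c<4$, then $K>4$, and (6) gives $t>1/5$ and $k\ge2K\log n\ge4K$, because $\delta\ge\epsilon$. In that case $5K\le2k^2t^2$. ∎

## IV. The Decoding Error $|\alpha^*-\mathbf 1|_2$

We apply (3) twice, first to count components and then to bound the error by that count.

*Proof (Proposition III.2).* Let $\lambda'=\lambda(1-1/n)$. Applying (2) to one vertex shows that $\lambda'\le d$.

Suppose $H$ has $h+1$ components. Their squared sizes sum to at most $(n-h)^2+h$. By (2), the number of edges of $G$ joining different components is therefore at least

$$\frac\lambda{2n}\Big(n^2-\sum_C|C|^2\Big)\ge\frac{\lambda}{2n}\,h(2n-1-h).$$

Adding any one of them lowers the potential $\phi=\frac h{2n-2-h}$ by $\frac{2n-2}{(2n-2-h)(2n-1-h)}$. So (3) gives $p\frac{\mathrm d}{\mathrm dp}\mathbb E\phi\ge\lambda'\mathbb E\phi$. That is, $p^{-\lambda'}\mathbb E\phi$ is nondecreasing. It equals $1$ at $p=1$, whence

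$$\mathbb E\dim N(G(p))\le1+\mathbb Eh\le1+2(n-1)p^{\lambda'}.\tag{7}$$

Next, let $B$ be the set of edges $e$ whose column $a_e$ lies outside the span of the surviving columns. Since $\mathbf 1=\frac1d\sum_{e\in E}a_e$, optimality gives $|x|_2\le|\frac1d\sum_{e\in B}a_e|_2$. The vector on the right has entries in $[0,1]$ summing to $2|B|/d$. Hence $|x|_2^2\le2|B|/d$.

By (3), $p\frac{\mathrm d}{\mathrm dp}\mathbb E\dim N=\mathbb E|B|$. This is nondecreasing in $p$, because deleting edges can only enlarge $B$. Integrating from $p$ to $q=p\mathrm e^{1/d}$ and using (7) at $q$, we obtain

$$\mathbb E|x|_2^2\le2\log(q/p)\,\mathbb E|B|\le2\,\mathbb E\dim N(G(q))\le2+4\mathrm e(n-1)p^{\lambda'}.$$

If $q>1$, the final bound holds anyway, since it exceeds $n$. Finally, $1-1/n\le\mathrm e^{-1/n}$ and the weighted AM–GM inequality give

$$\mathrm e(n-1)p^{\lambda'}\le n(\mathrm ep^\lambda)^{1-1/n}\le\mathrm enp^\lambda+1.$$

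As $4\mathrm e<11$, the proposition follows. ∎

## V. The Covariance of $\alpha^*$

For $R\subseteq V$, let $C_R$ be the union of the components of $G(p)$ that meet $R$. We write $C_v$ for $C_{\{v\}}$.

**Lemma V.1.** *For every vertex $v$ and every $R\subseteq V$,*

$$\mathbb E\big[2^{-|C_v|}p^{-|\partial C_v|/2}\big]\le\tfrac12\qquad\text{and}\qquad\mathbb E\big[p^{-|\partial C_R|/6}\big]\le\mathrm e^{0.065n}.$$

*Proof.* Fix $T\subseteq V\setminus R$. If $R\subseteq S\subseteq V\setminus T$ and $G$ has $\ell$ edges between $S$ and $T$, then $p^{-\ell}\Pr[C_R=S]$ is the probability that $C_R=S$ in the graph with $T$ removed. These probabilities sum to $1$. Writing $d_w$ for the number of edges of $G$ from $w$ to $C_R$, this says

$$\mathbb E\prod_{w\in T}\mathbf 1_{w\notin C_R}\,p^{-d_w}=1.$$

Multiplying by $a^{|T|}$ and summing over $T$ gives

$$\mathbb E\prod_{w\notin C_R}\big(1+ap^{-d_w}\big)=(1+a)^{n-|R|}.\tag{8}$$

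Note that $\sum_{w\notin C_R}d_w=|\partial C_R|$. For the first bound, take $a=1$ and use $1+z\ge2\sqrt z$. For the second, take $a=5^5/6^6$. Then $1+az\ge z^{1/6}$ by AM–GM, and $\log(1+a)<0.065$. ∎

From now on $G$ is vertex-transitive. Call a component *small* if it has at most $n/4$ vertices. Write $x=y+g$, where $y$ is the restriction of $x$ to the small components.

**Lemma V.2.** *If $c>2$, then $|\operatorname{Cov}(y)|_2\le K$.*

*Proof.* Let $H=G(p)$ and $\Delta_e=y(H-e)-y(H+e)$. For a unit vector $u$, Cauchy–Schwarz gives $\langle u,\Delta_e\rangle^2\le|\Delta_e|_1\sum_iu_i^2|\Delta_e(i)|$. By transitivity, $\mathbb E\sum_e|\Delta_e|_1|\Delta_e(i)|$ does not depend on $i$. So (4) yields

$$|\operatorname{Cov}(y)|_2\le\frac{p(1-p)}n\,\mathbb E\sum_e|\Delta_e|_1^2.\tag{9}$$

Let $S$ be the union of the small components of $H-e$ that contain an endpoint of $e$. Then $\Delta_e$ is supported on $S$. It equals $(P_{H-e}-P_{H+e})\mathbf 1_S$ if $e$ lies in a small component of $H+e$, and $P_{H-e}\mathbf 1_S$ otherwise. Both are orthogonal projections of $\mathbf 1_S$, so $|\Delta_e|_1\le\sqrt{|S|}\,|\Delta_e|_2\le|S|$.

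Since $H-e$ is independent of the state of $e$, in (9) we may trade the factor $p$ for the indicator of $e\notin H$, or the factor $1-p$ for the indicator of $e\in H$.

- If $e$ joins two components of $H-e$, we make the first trade. Then $|\Delta_e|_1^2\le2\sum|C|^2$, summed over the small components $C$ of $H$ with $e\in\partial C$.
- Otherwise we make the second. Then $\Delta_e\ne0$ only if $e$ is in a small non-bipartite component $C$ of $H$ and lies on all of its odd cycles. Each $C$ has at most $|C|$ such edges.

Hence

$$|\operatorname{Cov}(y)|_2\le\frac1n\,\mathbb E\sum_{C\text{ small}}\Big(2(1-p)|\partial C||C|^2+|C|^3\Big).$$

Fix a vertex $v$ and put $b=|\partial C_v|/\lambda$. If $C_v$ is small, (2) gives $|C_v|\le4b/3$, and so $2^{|C_v|}\le\mathrm e^b$. Lemma V.1 then gives $\mathbb E[\mathrm e^{\delta b};\,C_v\text{ small}]\le\frac12$. Using transitivity, $(1-p)\lambda\le c$ and $b^2\le\frac4{\mathrm e^2\delta^2}\mathrm e^{\delta b}$, we conclude that

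$$|\operatorname{Cov}(y)|_2\le\Big(\frac{8c}3+\frac{16}9\Big)\mathbb E[b^2;\,C_v\text{ small}]\le\frac{32c}9\cdot\frac2{\mathrm e^2\delta^2}\le K.\qquad∎$$

To handle $g$, we need many edges that would close an odd cycle in a large bipartite component. The following deterministic lemma supplies them without any assumption on the smallest eigenvalue.

**Lemma V.3.** *Suppose $G$ is not bipartite. Let $s\in\{0,\pm1\}^V$ have support $C$, with $|C|\ge\frac79n$ and $|\partial C|\le\frac{14}{81}\lambda n$. Then the number $f$ of edges $ij$ with $s_i=s_j\ne0$ is at least $\min(\lambda n/140,\,n/9)$.*

*Proof.* Assume $f<\lambda n/140$, and put $\theta=|C|/n$. Let $\mathcal O$ be the set of images of $\pm s$ under automorphisms of $G$. For $s',s''\in\mathcal O$, the entrywise product $v=s's''$ satisfies

$$(v_i-v_j)^2\le(s'_i+s'_j)^2+(s''_i+s''_j)^2.$$

Indeed, if the right side is $0$ then so is the left, and if the left side is $4$ then so is one term on the right. Summed over the edges, the right side is $2(|\partial C|+4f)<0.403\lambda n$. Since $|v|_2^2\ge(2\theta-1)n$ and $\frac79\le\theta\le1$, (1) gives

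$$\langle s',s''\rangle^2\ge(2\theta-1.403)n^2>(\theta n/2)^2.$$

So any two vectors in $\mathcal O$ make an angle below $60^\circ$ or above $120^\circ$. By the triangle inequality for angles, making an angle below $60^\circ$ is an equivalence relation. It has two classes, $\mathcal K$ and $-\mathcal K$.

Let $\psi$ be the average of $\mathcal K$, so that $|\psi|_2^2>\theta n/2$. Every automorphism sends $\psi$ to $\pm\psi$. Thus $|\psi_i|$ is the same for all $i$, and exceeds $\sqrt{7/18}>0.62$. As $G$ is not bipartite, some edge $ij$ has $\psi_i=\psi_j$.

For a uniformly random automorphism $\sigma$, the vector $s\circ\sigma$ is, up to sign, uniform on $\mathcal K$. Therefore

$$\mathbb E\,|s_{\sigma(i)}+s_{\sigma(j)}|\ge|\psi_i+\psi_j|>1.24.$$

The quantity averaged is $2$ on the edges counted by $f$ and at most $1$ on the others. So $f$ counts more than a $0.24$ fraction of the orbit of $ij$. This orbit covers $V$, so it has at least $n/2$ edges, and $f>n/9$. ∎

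*Proof (Proposition III.3).* Put $q=p\mathrm e^{\epsilon/\lambda}$, so that $\lambda\log(1/q)\ge2.27+\epsilon$. Generate $G(p)$ from $G(q)$ by restoring each missing edge independently with probability $1-p/q$.

Apply Lemma V.1 and Markov's inequality to $G(q)$. For each fixed $R$,

$$\Pr\big[|\partial C_R|\ge\tfrac{14}{81}\lambda n\big]\le\exp\big(0.065n-\tfrac{14}{486}(2.27+\epsilon)n\big)\le\mathrm e^{-\epsilon n/35}\le n^{-4}.$$

Order the vertices, and let $\mathcal E$ be the event that $|\partial C_R|<\frac{14}{81}\lambda n$ whenever $R$ is a singleton or an initial segment. Then $\Pr[\mathcal E]\ge1-1/n$.

On $\mathcal E$, (2) shows that each of these sets $C_R$ has fewer than $\frac29n$ or more than $\frac79n$ vertices. Along the initial segments, $C_R$ grows from $\emptyset$ to $V$ one component at a time. So some component $C$ of $G(q)$ has more than $\frac59n$ vertices. Since $C=C_v$ for some $v$, in fact $|C|>\frac79n$ and $|\partial C|<\frac{14}{81}\lambda n$. The component $C'\supseteq C$ of $G(p)$ is then the only one that is not small.

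*Suppose $G$ is not bipartite.* On $\mathcal E$, we have $g=0$ unless $C'$ is bipartite. That requires $C$ to be bipartite in $G(q)$, and none of the $f$ edges inside its two sides to be restored. Given $G(q)$, this has probability at most $\mathrm e^{-\epsilon f/\lambda}\le1/n$, by Lemma V.3. Since $|g|_2^2\le n$, we get $\mathbb E|g|_2^2\le2$.

*Suppose $G$ is bipartite,* with sign vector $\chi$. Then $\chi\in N(G(p))$, and $\chi\perp\mathbf 1$ by regularity, so $\langle\chi,x\rangle=0$. On $\mathcal E$, the vector $g$ is a multiple of the restriction of $\chi$ to $C'$. Hence

$$|g|_2^2=\frac{\langle\chi,g\rangle^2}{|C'|}\le\frac9{7n}\langle\chi,y\rangle^2.$$

By transitivity, $\langle\chi,y\rangle$ has mean zero, and by Lemma V.2 its variance is at most $nK$. So $\mathbb E|g|_2^2\le1+\frac97K$.

In both cases, $|\operatorname{Cov}(x)|_2\le2|\operatorname{Cov}(y)|_2+2\,\mathbb E|g|_2^2\le4+5K$. ∎

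## VI. Conclusion

The decoding error of a graph code is controlled by the expected number of components at a slightly higher straggler rate. A giant component enters only in the covariance bound, and there identity (8) supplies what is needed. Two questions remain.

1. Is $|\operatorname{Cov}(\alpha^*)|_2$ bounded by an absolute constant for all vertex-transitive graphs and all $p$, with no expansion assumption?
2. The second half of Section IV uses only that $A$ is a $0/1$ matrix with constant row and column sums. For which codes with more than two blocks per machine does an analogue of (7) hold?

## References

[1] M. Glasgow and M. Wootters, "Approximate gradient coding with optimal decoding," *IEEE J. Sel. Areas Inf. Theory*, 2021. arXiv:2006.09638.

[2] R. Tandon, Q. Lei, A. G. Dimakis and N. Karampatziakis, "Gradient coding: Avoiding stragglers in distributed learning," *ICML*, 2017.

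[3] Z. Charles, D. Papailiopoulos and J. Ellenberg, "Approximate gradient coding via sparse random graphs," arXiv:1711.06771.

[4] N. Raviv, I. Tamo, R. Tandon and A. G. Dimakis, "Gradient coding from cyclic MDS codes and expander graphs," arXiv:1707.03858.

[5] P. DeMichele, M. Glasgow and A. Moreira, "On the rank, kernel, and core of sparse random graphs," arXiv:2105.11718.

[6] M. V. Lomonosov and V. P. Polesskii, "Lower bound of network reliability," *Probl. Inf. Transm.*, vol. 8, 1972.

[7] D. R. Karger, "A fully polynomial randomized approximation scheme for the all terminal network reliability problem," arXiv:cs/9809012.

[8] A. Ashikhmin, G. Kramer and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[9] F. Ball, "A unified approach to the distribution of total size and total area under the trajectory of infectives in epidemic models," *Adv. Appl. Probab.*, vol. 18, 1986.

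[10] E. Breuillard, B. Green, R. Guralnick and T. Tao, "Expansion in finite simple groups of Lie type," *J. Eur. Math. Soc.*, vol. 17, 2015.

[11] A. Biswas and J. P. Saha, "A spectral bound for vertex-transitive graphs," arXiv:2104.09894.

[12] C. Hu and S. Liu, "Vertex isoperimetry on signed graphs and spectra of non-bipartite Cayley and Cayley sum graphs," arXiv:2306.05306.

[13] W. Li and S. Liu, "On the nontrivial extremal eigenvalues of graphs," arXiv:2310.17520.

[14] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013, Theorem 3.1.
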